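\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Photon cost of inferring hopping rates on a lattice: an information bound for adaptive tracking protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Covariance-based estimators recover the hopping rates of a lattice random walk from trajectories in which single hops are not resolved. However, a fluorophore emits a limited number of photons, and it has been unclear whether some choice of frame rate, illumination or feedback makes such inference cheaper than resolving the hops. Here we show that the saving is at most a constant factor. We consider any irreducible periodic Markov network with finitely many internal states and rates in a compact set of positive values, observed through adaptively chosen classical probes that do not disturb the motion. For an experiment of duration $T$ that collects localization information $W$, the Fisher information for a change $h$ of the rates is at most a constant times $T|\dot v|^2+\sqrt{TW}\,|\dot D|^2+W|h|^2$, where $\dot v$ and $\dot D$ are the resulting changes of the velocity and the diffusion tensor. This order is attained when $W$ lies between a constant and $T$. For hopping to the $3^d-1$ adjacent sites in any fixed dimension $d\ge2$, it follows that order $\sigma^2/\delta^2$ photons are necessary to estimate a rate with small error $\delta$, where $\sigma\ge1$ is the single-photon precision in lattice units. If the brightness can be chosen freely, a camera with covariance-based estimators achieves this cost.
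\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The velocity $v$ and the diffusion coefficient $D$ determine both rates of a nearest-neighbor walk on a line. The estimation of $D$ under motion blur and localization error is well understood \cite{Berglund,Michalet}, and the covariance-based estimator (CVE) gives a simple solution \cite{VBF}. On a 2D lattice there are eight rates, while the velocity and the diffusion tensor supply only five numbers. Mishima \cite{Mishima} obtained the other three by extending the CVE to cumulants of orders three and four, and showed by simulation that the rates can be inferred without resolving the hops. That work left open the extension to 3D and the choice of frame rate, exposure and illumination. The choice is a wide one, since it now includes structured illumination and real-time feedback \cite{Balzarotti,Deguchi}.

Earlier results address parts of this question. Vestergaard \cite{Vestergaard} optimized camera experiments for $D$ and found that many dim frames are preferable to a few bright ones. For regular sampling, the information is known for a diffusion observed with noise \cite{GJ}, and its loss at long frame intervals has been studied for compound Poisson processes \cite{DH,Duval}. The closest measurement-independent bound that we know is that of Ng et al.\ \cite{Ng}. It concerns the spectrum of a stationary Gaussian process, and so does not reach higher cumulants. Barnes and \"Ozg\"ur \cite{BO} bounded Fisher information by mutual information for general channels. Their constant is at least the information in the complete data, which here grows with the duration of the experiment.

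Here we determine, up to constants, the largest Fisher information that adaptive, non-perturbing classical probes can collect about an irreducible periodic network, given the duration and a localization budget. We begin with the CVE in any dimension, which settles the 3D question. We then prove the main inequality, which shows that at a fixed budget only $v$ and $D$ can be improved indefinitely by waiting. Finally, we derive the minimax errors and the photon cost of hopping rates. All cumulants of order three or more turn out to have the same cost. This contrasts with static problems such as multi-reference alignment, where each further order costs another factor of the noise variance \cite{BNR}.

\section{Results}

\subsection{\label{sec:cve}CVE-based approach in any dimension}

Lengths are measured in lattice units. A \emph{plain walk} $X(t)$ on $\mathbb Z^d$ hops by each $s\in\{-1,0,1\}^d\setminus\{0\}$ at a rate $k_s\in[k_-,k_+]$, where $0<k_-<k_+$ are fixed. The joint cumulants of $X(t)-X(0)$ are $t\kappa_\alpha$, with $\kappa_\alpha=\sum_s k_s s^\alpha$.

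The indicator of a point $s$ of $\{-1,0,1\}^d$ is a product of $d$ quadratic polynomials. Hence the $\kappa_\alpha$ with $\alpha\in\{0,1,2\}^d\setminus\{0\}$ are linear coordinates for the rates, and every $k_s$ involves $\kappa_{(2,\dots,2)}$ with a nonzero coefficient. We use only these $\alpha$.

Consider frames of period $\tau$,
\[
Y_j=\int_{[0,\tau]}X\bigl((j-1)\tau+t\bigr)\,\mathsf s(dt)+\varepsilon_j ,
\]
where the shutter $\mathsf s$ is a probability measure and the $\varepsilon_j$ are i.i.d.\ Gaussian errors, independent of $X$. Put $U_j=Y_j-X((j-1)\tau)$ and $V_j=X(j\tau)-X((j-1)\tau)$. The pairs $(U_j,V_j)$ are i.i.d., and
\[
Y_3-Y_1=(V_1-U_1)+V_2+U_3,\qquad Y_3-Y_2=(V_2-U_2)+U_3 .
\]
Cumulants add over independent terms, so
\begin{equation}\label{cve}
\mathrm{cum}_\alpha(Y_3-Y_1)-\mathrm{cum}_\alpha(Y_3-Y_2)=\tau\kappa_\alpha .
\end{equation}
Expanding $Y_3-Y_1$ into its two adjacent displacements turns (\ref{cve}) into the recipe of Ref.~\cite{Mishima}. That recipe therefore holds in every dimension.

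Let $m=|\alpha|$, let $\tau\ge1$, and let each coordinate of $\varepsilon_j$ have variance at most $\tau$. The centered displacements then have $2m$th moments $O(\tau^m)$, and disjoint triples of frames give independent displacements. From $m$ triples we estimate each cumulant in (\ref{cve}) by Fisher's $k$-statistic. This is an unbiased homogeneous polynomial of degree $m$, which is shift invariant for $m\ge2$ \cite{McCullagh}. Averaging over disjoint groups among $n\ge3m$ frames gives an unbiased CVE with
\begin{equation}\label{cvevar}
\mathrm{var}(\hat\kappa_\alpha)\le C\,\tau^{m-2}/n .
\end{equation}

\subsection{Periodic networks, adaptive protocols and the localization budget}

A \emph{network} is a continuous-time Markov chain $Z(t)$ on the states $z=(x,i)\in\mathbb Z^d\times\Omega$, with $\Omega$ finite. The label $i$ may describe a chemical state or a substep, and $X(t)$ denotes the cell $x$. We write $|z-z'|=|x-x'|_\infty$ and $B_R(z)=\{z':|z-z'|\le R\}$. We assume the following.
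\begin{itemize}
\item The generator $L$ is invariant under translations of $x$, and transitions from $z$ stay in $B_1(z)$.
\item Every state can be reached from every other state.
\item The vector $k$ of the rates of the allowed transition types lies in a compact set $\mathcal K$ of strictly positive vectors.
\item The initial law is $p(x)\mu_i$, where $p$ is known and $\mu$ is the stationary law of the label.
\end{itemize}
Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the transition graph and $\mathcal K$.

A translation-invariant kernel $A$ of finite range has the matrix symbol $A(\xi)_{ij}=\sum_s A((0,i),(s,j))e^{\xi\cdot s}$. Near $\xi=0$, the matrix $L(\xi)$ has a simple leading eigenvalue
\[
\lambda(\xi)=v\cdot\xi+\xi^{\mathsf T}D\xi+O(|\xi|^3),
\]
which defines the velocity and the symmetric diffusion tensor \cite{Koza}. Its left eigenvector $l(\xi)$ is normalized by $l(\xi)\one=1$, so that $l(0)=\mu$. A dot denotes differentiation with respect to $k$ in a direction $h$.

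A \emph{protocol} of duration $T$ is an almost surely finite sequence of probes at times $0\le t_1\le t_2\le\dots\le T$. Probe $j$ is a family of probability laws $Q_j(z)$. Given the path and the earlier outcomes, it returns an outcome with law $Q_j(Z(t_j))$, and it does not affect the motion. Both $t_j$ and $Q_j$ may depend on earlier outcomes and on independent random numbers. The outcomes and the random numbers form the \emph{record}, and $\mathcal I_k(h)$ denotes its Fisher information in the direction $h$.

With the squared Hellinger distance $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, define
\begin{gather*}
w_j(z)=\max_{z'\in B_1(z)}H^2\bigl(Q_j(z),Q_j(z')\bigr),\qquad
W_0=\sum_{a=1}^d\sum_x\Bigl(\sqrt{p(x+e_a)}-\sqrt{p(x)}\Bigr)^2,\\
W(k)=W_0+\E_k\sum_j w_j\bigl(Z(t_j)\bigr).
\end{gather*}
We call $W(k)$ the \emph{localization budget}. A probe is charged only for its ability to distinguish the actual state from its neighbors. An exact reading costs $2$, and a reading of $X$ with isotropic Gaussian error of variance $\sigma^2$ costs at most $d/(4\sigma^2)$. The term $W_0\le2d$ charges for prior knowledge of the position, and is small when $p$ is broad and smooth.

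\begin{theorem}\label{main}
(a) For every network, protocol, $k\in\mathcal K$ and $h$, with $W=W(k)$,
\begin{equation}\label{bound}
\mathcal I_k(h)\le C\Bigl(T|\dot v|^2+\sqrt{TW}\,|\dot D|^2+W|h|^2\Bigr).
\end{equation}
(b) There is a constant $W_*$ with the following property. If $W_*\le W\le T$, then one non-adaptive protocol of duration $T$, with budget at most $W$ on $\mathcal K$, satisfies the reverse inequality with a constant $c>0$ for all $k\in\mathcal K$ and all $h$. Some of its probes read the internal state.
\end{theorem}

Part (b) is proved in Appendix~\ref{app:attain}. Part (a) occupies the next three subsections.

A formal calculation explains the plan. Let the conditional density $\pi$ of a Brownian particle obey $\partial_t\pi=\pi''/2$, and perturb this equation by a multiple of $\pi'''$. The information $\int\pi f^2$ in the record and the current position, with score $f$, grows at the rate
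\[
-\int\pi f'^2-2\int f'\pi''\le\int\pi''^2/\pi .
\]
By an integration by parts going back to McKean \cite{McKean}, the right side is at most a constant times the rate at which diffusion dissipates $\int\pi'^2/\pi$. Only measurement replenishes this last quantity, so the budget bounds the total dissipation. The proof below carries out this plan on a network, where $\pi$ can be arbitrarily irregular.

\subsection{\label{sec:filter}Smoothness of the conditional distribution}

Fix $k$, and take $|h|=1$. The score of the record is the conditional expectation of the score of the full path on $[0,T]$, which is square integrable. Thus every protocol has finite information. By martingale convergence we may assume that the number of probes is bounded.

Let $\pi=\pi_t$ be the conditional law of $Z(t)$ given the record so far. Let $f(z)$ be the score of that record together with $Z(t)=z$. Writing $\langle\pi,\phi\rangle=\sum_z\pi(z)\phi(z)$, the score of the record is $S=\langle\pi,f\rangle$. Strictly between probes, $\pi$ is positive, $S$ is constant, and
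\begin{equation}\label{master}
\partial_t\pi=\pi L,\qquad \partial_t(\pi f)=(\pi f)L+\pi\dot L .
\end{equation}
We use the quadratic form
\[
\mathcal E_\pi(\phi)=\sum_{z\ne z'}\pi(z)L(z,z')\bigl(\phi(z')-\phi(z)\bigr)^2
=\langle\pi,L\phi^2-2\phi L\phi\rangle .
\]

Choose a constant $\Lambda$ larger than all exit rates. Let $K_0=\Id+L/\Lambda$, and for $1\le a\le d$ let $K_a$ be translation by $e_a$. These Markov kernels commute with $L$. They also preserve $\mu$, regarded as a function of $z$. Hence, with $u=\pi/\mu$, the value of $(\pi K_a)/\mu$ at $z$ is an average of $u$ over $B_1(z)$. Define
\[
\theta_a=\frac{\pi K_a-\pi}{\pi K_a+\pi},\qquad
J=\sum_{a=0}^d\langle\pi+\pi K_a,\theta_a^2\rangle,\qquad
\Gamma=\sum_{a=0}^d\mathcal E_\pi(\theta_a).
\]
Both $\pi$ and $\pi K_a$ solve the first equation in (\ref{master}). Termwise differentiation is justified by $|\theta_a|\le1$, and gives
\begin{equation}\label{Jflow}
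\partial_tJ=-\sum_{a=0}^d\mathcal E_{\pi+\pi K_a}(\theta_a)\le-\Gamma .
\end{equation}

We measure the local slope and curvature of $\pi$ by
\[
\omega_R(z)=1-\frac{\min_{B_R(z)}u}{\max_{B_R(z)}u},\qquad
\eta_R(z)=\sum_{a=0}^d\Bigl(\max_{B_R(z)}\theta_a-\min_{B_R(z)}\theta_a\Bigr).
\]
Let $\nu_\xi(x,i)=l_i(\xi)e^{-\xi\cdot x}$ and $\nu^a=\partial_{\xi_a}\nu_\xi|_{\xi=0}$. The span $\mathcal A$ of $\mu,\nu^1,\dots,\nu^d$ plays the role of the affine functions.

\begin{lemma}\label{smooth}
Let $\pi$ be a strictly positive probability law and let $R\ge1$ be an integer.

(i) $\langle\pi,\omega_R^4+\eta_R^2\rangle\le C_R\,\Gamma$.

(ii) If $\omega_{R+1}(z)\le1/2$, then some $\nu\in\mathcal A$ satisfies
$|\pi-\nu|\le C_R\,\pi(z)\bigl(\omega_{R+1}(z)^2+\eta_{R+1}(z)\bigr)$ on $B_R(z)$.
\end{lemma}

The proof is given in Appendix~\ref{app:smooth}.

\subsection{\label{sec:between}Growth of the information between probes}

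A change of rates alters the local equilibrium of the internal states. We remove this effect from the score by a corrector, as in the perturbation theory of eigenprojections \cite{Kato}.

Let $\nabla_a=K_a-\Id$ for $1\le a\le d$. Its symbol is the scalar $\zeta_a=e^{\xi_a}-1$. Let $P$ and $G$ be the kernels whose symbols are the Taylor polynomials of degree two, in $\zeta$, of $\one\,l(\xi)$ and $\one\,\dot l(\xi)$. Since $l\one=1$ and $\dot l\one=0$, we have
\[
G\one=0,\qquad \mu G=\dot\mu,\qquad \nu(\Id-P)=\nu\nabla_a\nabla_b=0\quad(\nu\in\mathcal A).
\]
Put $M=\dot L+GL-LG$, so that $M\one=0$. Differentiating $lL(\xi)=\lambda l$ in $k$ gives
\[
(PM)(\xi)=\one\bigl(l\dot L(\xi)+\dot lL(\xi)-\lambda\dot l\bigr)+O(|\xi|^3)
=\dot\lambda(\xi)\,\one\,l(\xi)+O(|\xi|^3).
\]
The left side is a Laurent polynomial in the variables $1+\zeta_a$. Expanding it at $\zeta=0$, with a third-order remainder, we obtain
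\begin{equation}\label{decomp}
M=(\Id-P)M+\sum_c\Bigl(M_c+\sum_b\nabla_bM_{bc}+\sum_{a,b}\nabla_a\nabla_bM_{abc}\Bigr)\nabla_c ,
\end{equation}
where the kernels have bounded range and
\[
M_c=O(|\dot v|),\qquad M_{bc}=O(|\dot v|+|\dot D|),\qquad M_{abc}=O(1).
\]
Let $r\ge1$ bound the ranges of $G$ and of all kernels and products in (\ref{decomp}). Choose $\ell\ge r$ so that each state of $B_r(z)$ can be reached from $z$ in at most $\ell$ transitions. From now on, $R=r+\ell$.

The corrector must be switched off where $\pi$ is irregular. For each $z$, define a function $\Theta(u)$ of the values of $u$ on $B_R(z)$ as follows. Regard
\[
\min\Bigl\{\log u(z),\ \log4+\min_{y\in B_R(z)}\log u(y)\Bigr\}
\]
as a function of the variables $\log u(y)$. Convolve it with a fixed even smooth probability density supported in $[-1/4,1/4]^{B_R(z)}$, and call the result $\log\Theta$. Set $\Theta=0$ if some $u(y)$ vanishes. Then $\Theta$ is nondecreasing in each variable and homogeneous of degree one. It equals $u(z)$ near every positive array with $\max u\le2\min u$. Moreover, writing $\partial_y=\partial/\partial u(y)$,
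\begin{equation}\label{theta}
\Theta\le\min\{u(z),4\min u\},\qquad
|u(y)\partial_y\Theta|+|u(y)u(y')\partial_y\partial_{y'}\Theta|\le C\Theta .
\end{equation}
The first inequality is Jensen's. The second holds because a mollified Lipschitz function has bounded first and second derivatives.

Put $\pi^\circ=\mu\Theta(u)\le\pi$. This quantity can rise quickly near a site of much larger probability, so we limit its growth. Set $\hat\pi=\pi^\circ-g$, where $g=0$ initially,
\[
\partial_tg=(\partial_t\pi^\circ-\Lambda\pi^\circ)_+-\Lambda g
\]
between probes, and the ratio $g/\pi^\circ$ is kept fixed at each probe (with $0/0=0$). From $\partial_tu\ge-\Lambda u$, monotonicity and Euler's identity, we get $\partial_t\pi^\circ\ge-\Lambda\pi^\circ$. Hence
\[
\partial_t\hat\pi=\min(\partial_t\pi^\circ,\Lambda\pi^\circ)+\Lambda g\ge-\Lambda\hat\pi,
\]
and therefore
\begin{equation}\label{hat}
0\le\hat\pi\le\pi^\circ,\qquad|\partial_t\hat\pi|\le2\Lambda\pi^\circ .
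\end{equation}

Call $z$ \emph{rough} if $\omega_R(z)>1/2$. At all other states, $\pi^\circ=\pi$ and $\partial_t\pi^\circ=\partial_t\pi\le\Lambda\pi$. At every state, $|\partial_t\pi^\circ(z)|\le C\max_{B_{R+1}(z)}\pi$ by (\ref{theta}). Lemma~\ref{smooth}(i) gives
\[
\sum_{z\ \mathrm{rough}}\ \max_{B_{R+1}(z)}\pi\le C\langle\pi,\omega_{2R+1}^4\rangle\le C\Gamma .
\]
With $\widetilde\Gamma=\Gamma+\|g\|_1$, it follows that
\begin{equation}\label{gflow}
\partial_t\|g\|_1\le C\Gamma-\Lambda\|g\|_1,\qquad
\|\pi-\hat\pi\|_1+\|\partial_t(\pi-\hat\pi)\|_1\le C\widetilde\Gamma .
\end{equation}

We now define the corrected information
\[
\beta=\pi f-\hat\pi G,\qquad F=\sum_z\beta(z)^2/\pi(z).
\]
By (\ref{theta}), $|\hat\pi G|\le C\pi$. Since $G\one=0$, we also have $\sum_z\beta(z)=S$, and hence $S^2\le F$.

\begin{lemma}\label{growth}
If there is no probe between $t_0$ and $t$, then
\[
F(t)\le F(t_0)+C\int_{t_0}^t\bigl(|\dot v|^2+|\dot D|^2\sqrt\Gamma+\widetilde\Gamma\bigr)\,dt' .
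\]
\end{lemma}

\emph{Proof.} By (\ref{master}), $\partial_t\beta=\beta L+\Phi$, where
\[
\Phi=\hat\pi M+(\pi-\hat\pi)\dot L+(\hat\pi L-\partial_t\hat\pi)G .
\]
We claim that, for bounded $\phi$,
\begin{equation}\label{source}
\langle\Phi,\phi\rangle^2\le C\bigl(|\dot v|^2+|\dot D|^2\sqrt\Gamma+\widetilde\Gamma\bigr)\,\mathcal E_\pi(\phi).
\end{equation}
For the middle term of $\Phi$, this follows from $0\le\pi-\hat\pi\le\pi$, (\ref{gflow}) and the Cauchy--Schwarz inequality.

By (\ref{decomp}), the other terms are finite sums of expressions $\langle\psi,A'\phi\rangle$ with $A'\in\{M,G,\nabla_c\}$. Let $\underline\pi(z)=\min_{B_\ell(z)}\pi$. Because $A'\one=0$, we can write $A'\phi(z)$ in terms of increments of $\phi$ along directed paths of length at most $\ell$ from $z$. Thus $\langle\underline\pi,(A'\phi)^2\rangle\le C\mathcal E_\pi(\phi)$, and it remains to bound $\sum\psi^2/\underline\pi$. In every case $|\psi|\le C\underline\pi$. Indeed, (\ref{hat}) holds, and $\pi^\circ(z')\le C\underline\pi(z)$ whenever $|z-z'|\le r$.

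For $\psi=\hat\pi L-\partial_t\hat\pi=\partial_t(\pi-\hat\pi)-(\pi-\hat\pi)L$, this gives $\sum\psi^2/\underline\pi\le C\|\psi\|_1\le C\widetilde\Gamma$.

In the remaining cases $\psi=\hat\pi A$, where $A$ is one of $\Id-P$, $\nabla_a\nabla_bM_{abc}$, $\nabla_bM_{bc}$ and $M_c$. Rough states contribute at most $C\Gamma$. At any other state $z$, all values of $\pi$ on $B_R(z)$ are comparable. By (\ref{gflow}), these states contribute at most
\[
C\widetilde\Gamma+C\sum_{z\ \mathrm{not\ rough}}(\pi A)(z)^2/\pi(z).
\]
We bound the last sum for each $A$.
\begin{itemize}
\item The kernels $\Id-P$ and $\nabla_a\nabla_bM_{abc}$ annihilate $\mathcal A$. Lemma~\ref{smooth} gives the bound $C\Gamma$.
\item The kernel $\nabla_bM_{bc}$ annihilates $\mu$. The sum is at most $C(|\dot v|+|\dot D|)^2\langle\pi,\omega_R^2\rangle$, and $\langle\pi,\omega_R^2\rangle\le\min(1,C\sqrt\Gamma)$.
\item For $M_c$ the sum is at most $C|\dot v|^2$.
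\end{itemize}
This proves (\ref{source}).

Now put $\phi_{t'}=e^{(t-t')L}\phi$. Then
\begin{align*}
\langle\beta_t,\phi\rangle&=\langle\beta_{t_0},\phi_{t_0}\rangle+\int_{t_0}^t\langle\Phi_{t'},\phi_{t'}\rangle\,dt',\\
\langle\pi_t,\phi^2\rangle&=\langle\pi_{t_0},\phi_{t_0}^2\rangle+\int_{t_0}^t\mathcal E_{\pi_{t'}}(\phi_{t'})\,dt' .
\end{align*}
Since $F=\sup_\phi\langle\beta,\phi\rangle^2/\langle\pi,\phi^2\rangle$ over bounded $\phi$, the lemma follows from (\ref{source}) and the Cauchy--Schwarz inequality. \hfill$\square$

\subsection{Effect of a probe and proof of the information bound}

A probe changes the corrector, and this change is multiplied by the unbounded score $f$. We control the product by occasionally revealing the true state to the observer.

Consider a probe with cost function $w$, and let $\pi$ be the conditional law just before it. Define
\[
\tilde\rho(z)=\sum_y2^{-|z-y|}\pi(y)w(y),\qquad\rho=\min(\pi,\tilde\rho),
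\]
so that $\|\tilde\rho\|_1\le C\langle\pi,w\rangle$. Add a flag to the outcome. In state $z$, independently of the original outcome, the flag reveals $z$ with probability $\rho(z)/\pi(z)$ and is otherwise blank.

We do this successively for all probes, with $\pi$ conditioned on the earlier flags as well. The flag probabilities are computed at our fixed $k$ and are not varied with the rates. The original protocol ignores the flags. Hence the information can only increase, while $\E\sum_j\langle\pi,w_j\rangle=W-W_0$. We apply Sections~\ref{sec:filter} and \ref{sec:between} to this enlarged protocol.

\begin{lemma}\label{probe}
Given the record before a flagged probe, the expected increases of $J$ and $\|g\|_1$ are at most $C\langle\pi,w\rangle$. The expected increase of $F$ is at most $C\langle\pi,w\rangle$ plus one half of the expected increase of $S^2$.
\end{lemma}

\emph{Proof.} Let $q_z$ be the density of the flagged outcome in state $z$, and write $H^2(y,y')=H^2(q_y,q_{y'})$. Integrals in this proof are over outcomes. For neighbors $y,y'$,
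\begin{equation}\label{pair}
\min\{\pi(y),\pi(y')\}\,H^2(y,y')\le\pi(y)w(y)+2\rho(y)+2\rho(y')\le7\tilde\rho(y).
\end{equation}
Consequently, if $|z-z'|\le r$, then
\begin{equation}\label{box}
\pi^\circ(z')\sum_{y,y'\in B_R(z')}H^2(y,y')\le C\rho(z).
\end{equation}
Indeed, (\ref{theta}) and (\ref{pair}), applied along chains of neighbors in the box, bound the left side by $C\tilde\rho(z)$. It is also at most $C\pi(z)$, since $H^2\le2$.

The quantities $J$, $\|g\|_1$ and $F$ are homogeneous of degree one. We may therefore compute their expectations by integrating over outcomes with the unnormalized update $\pi^+=\pi q$. The function $f$ is unchanged by this update.

\emph{Increase of $J$.} Let $\mathsf m(a,b)=ab/(a+b)$, so that $(a-b)^2/(a+b)=a+b-4\mathsf m(a,b)$. For $t=a/(a+b)$ and $t'=1-t$,
\[
t'q+tq'-\frac{qq'}{tq+t'q'}=\frac{tt'(q-q')^2}{tq+t'q'}\le(\sqrt q-\sqrt{q'})^2 .
\]
Thus $\int\mathsf m(aq,bq')\ge\mathsf m(a,b)\bigl(1-H^2(q,q')\bigr)$ for probability densities $q,q'$. For $K\in\{K_0,\dots,K_d\}$, apply this with $a=\pi(z)$, $b=(\pi K)(z)$, $q=q_z$ and $q'=\sum_y\pi(y)K(y,z)q_y/b$. By convexity of $H^2$, the expected decrease of $\mathsf m$ at $z$ is at most
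\[
\sum_y\frac{\pi(z)\pi(y)K(y,z)}{\pi(z)+(\pi K)(z)}H^2(y,z)
\le\sum_{y\in B_1(z)}\min\{\pi(y),\pi(z)\}H^2(y,z).
\]
Summing over $z$ and using (\ref{pair}) proves the claim for $J$.

\emph{Increase of $\|g\|_1$.} On a box $B=B_R(z')$, let $\gamma=(\max_B\sqrt q-\min_B\sqrt q)^2$. For positive $u$ and $z\in B$, we have
\begin{align}
\Bigl|\Theta(uq)-\sum_{y\in B}q_y\,u(y)\,\partial_y\Theta(u)\Bigr|&\le C\,\Theta(u)\,\gamma,\label{t1}\\
\bigl(\Theta(uq)-q_z\Theta(u)\bigr)^2&\le C\,u(z)\,q_z\,\Theta(u)\,\gamma .\label{t2}
\end{align}
If $\max q\le2\min q$, these follow from (\ref{theta}), Euler's identity and Taylor expansion about the constant array $q_z$. Otherwise $\max q\le C\gamma$, and they follow from (\ref{theta}) together with $\Theta(uq)\le\Theta(u)\max q$ and $\Theta(uq)\le4u(z)q_z$.

Integrate (\ref{t1}) and (\ref{t2}), and use $\int\gamma\le\sum_{y,y'\in B}H^2(y,y')$, Euler's identity and (\ref{box}). For $|z-z'|\le r$ we obtain
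\begin{equation}\label{update}
\Bigl|\int\hat\pi^+(z')-\hat\pi(z')\Bigr|\le C\rho(z),\qquad
\int\frac{\bigl(\hat\pi^+(z')-q_z\hat\pi(z')\bigr)^2}{\pi(z)q_z}\le C\rho(z).
\end{equation}
If $u$ vanishes somewhere in $B$, both left sides are zero. The first bound also holds with $g$ in place of $\hat\pi$, which proves the claim for $\|g\|_1$.

\emph{Increase of $F$.} Write $\beta^+=q\beta+\Upsilon$, where
\[
\Upsilon(z)=\sum_{z'}\bigl(q_z\hat\pi(z')-\hat\pi^+(z')\bigr)G(z',z).
\]
This vanishes wherever $\pi(z)q_z=0$. Its integral $\bar\Upsilon=(\hat\pi-\int\hat\pi^+)G$ sums to zero over $z$, and $|\bar\Upsilon|\le C\rho$. Since $\beta/\pi=f+O(1)$, (\ref{update}) gives
\begin{align*}
\int F^+-F&=2\Bigl\langle\bar\Upsilon,\frac\beta\pi-S\Bigr\rangle+\sum_z\int\frac{\Upsilon(z)^2}{\pi(z)q_z}\\
&\le C\langle\rho,1+|f-S|\rangle\le C\|\rho\|_1+\tfrac12\langle\rho,(f-S)^2\rangle .
\end{align*}
With probability $\rho(z)$ the flag reveals $z$, and the score then jumps from $S$ to $f(z)$. As $S$ is a martingale, the expected increase of $S^2$ is at least $\langle\rho,(f-S)^2\rangle$. \hfill$\square$

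\medskip
\emph{Proof of Theorem~\ref{main}(a).} Initially $u(x,i)=p(x)$. The squared oscillations of $\sqrt p$ over all boxes of a fixed size sum to at most $CW_0$. Hence $J(0)\le CW_0$. Using $\mu G=\dot\mu$, we can write
\[
\beta_0(z)=\sum_{z'}\bigl(p(x)\mu(z')-\pi^\circ(z')\bigr)G(z',z).
\]
The pointwise inequality (\ref{t2}), with the arrays $u\equiv1$ and $q=p$, then gives $F(0)\le CW_0$.

Sum (\ref{Jflow}), the first inequality in (\ref{gflow}) and Lemma~\ref{probe} up to the last probe. Since $J$ and $g$ are nonnegative,
\[
\E\int\Gamma\,dt\le CW,\qquad\E\int\|g\|_1\,dt\le CW,\qquad\E\int\sqrt\Gamma\,dt\le C\sqrt{TW}.
\]
Let $\mathcal I'=\E S^2$ be the final information of the flagged protocol. Lemmas~\ref{growth} and \ref{probe} yield
\[
\mathcal I'\le\E F\le C\bigl(T|\dot v|^2+\sqrt{TW}\,|\dot D|^2+W\bigr)+\tfrac12\mathcal I' .
\]
Because $\mathcal I_k(h)\le\mathcal I'<\infty$, this proves (\ref{bound}). \hfill$\square$

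\medskip
Fisher information adds over independently observed molecules. By the Cauchy--Schwarz inequality, (\ref{bound}) therefore also holds for a collection of trajectories, with $T$ and $W$ replaced by their totals.

\subsection{Inference of the hopping rates from a limited number of photons}

For plain walks, the components of $v$ and $2D$ are the $\kappa_\alpha$ of orders one and two. Theorem~\ref{main} then determines the best possible accuracy for every linear combination of the rates.

\begin{theorem}\label{minimax}
Consider plain walks, and let $W_*\le W\le T$ with $W_*$ a sufficiently large constant. Over all estimators and all protocols of duration $T$ with budget at most $W$ on $\mathcal K=[k_-,k_+]^{3^d-1}$, the minimax mean square error for $\sum_\alpha c_\alpha\kappa_\alpha$ is
\[
\asymp\ \frac1T\sum_{|\alpha|=1}c_\alpha^2+\frac1{\sqrt{TW}}\sum_{|\alpha|=2}c_\alpha^2+\frac1W\sum_{|\alpha|\ge3}c_\alpha^2 .
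\]
It is attained by CVEs applied to two regular series of frames.
\end{theorem}

\emph{Proof.} Take a fixed segment through the center of $\mathcal K$ on which only one $\kappa_\alpha$ varies, and a smooth prior on it with finite Fisher information. The van Trees inequality \cite{GL} bounds the Bayes risk from below by $c_\alpha^2$ divided by the sum of the prior information and the mean information of the record. By (\ref{bound}), the latter is $O(T)$, $O(\sqrt{TW})$ or $O(W)$ for $|\alpha|=1$, $|\alpha|=2$ or $|\alpha|\ge3$. Maximizing over $\alpha$ gives the lower bound.

A frame of period $\tau$ and error variance $\tau$ costs at most $d/(4\tau)$. This holds whether it is a single Gaussian probe or the mean of several equally precise ones spread over the exposure. For a small constant $c$, use $\lfloor c\sqrt{TW}\rfloor$ frames of period $\sqrt{T/W}$ for orders one and two, and $\lfloor cW\rfloor$ frames of period $1$ for the higher orders. The constraints on time and budget are met, and (\ref{cvevar}) gives the upper bound. \hfill$\square$

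\medskip
We say that a protocol has \emph{single-photon precision} $\sigma$ if, for each probe and state, $w(z)$ is at most $2d/\sigma^2$ times the expected number of photons detected by that probe. If at most $N$ photons are expected in total, then
\begin{equation}\label{photons}
W\le W_0+2dN/\sigma^2 .
\end{equation}
An ideal camera, in which each photon reports $X(t)$ with isotropic Gaussian error of variance $\sigma^2$, has this property.

Continuous illumination with feedback is also covered. Suppose that photons arrive with intensity $\iota_z(o)$ over detector outcomes $o$, with total rate at most $\Lambda'/2$. Place probes at the times of an independent Poisson process of rate $\Lambda'$. Each probe returns a photon with density $\iota_z/\Lambda'$ and is otherwise empty. For these probes,
\[
H^2\le\frac2{\Lambda'}\int\bigl(\sqrt{\iota_z}-\sqrt{\iota_{z'}}\bigr)^2 ,
\]
because $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$ for $0\le a,b\le1/2$. Thus a camera with any bounded adaptive modulation of the brightness has precision $\sigma$. So does a beam of MINFLUX type \cite{Balzarotti}, with intensity proportional to $\sigma^2+|x-x_0|^2$, capped at a finite level, whose center $x_0$ is steered by feedback. Pixelation, state-independent background and the binning of photons into blurred frames are further processing of the record, and cannot add information.

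\begin{corollary}\label{cost}
Consider protocols of any duration with single-photon precision $\sigma\ge1$ and at most $N$ expected photons for all $k\in\mathcal K$.

(a) In any network, let two rate vectors be joined by a $C^1$ curve in $\mathcal K$, of length $\ell_0$, on which $v$ and $D$ are constant. Then the two laws of the record satisfy $H^2\le C\ell_0^2\,(W_0+N/\sigma^2)$.

(b) For plain walks with $d\ge2$ and $\delta$ below a positive constant, the least $N$ that allows a given rate $k_s$ to be estimated with root mean square error $\delta$ throughout $\mathcal K$ is $\asymp\sigma^2/\delta^2$. The same holds for each $\kappa_\alpha$ with $|\alpha|\ge3$.

(c) For plain walks, $O(1/\delta^2)$ photons suffice to estimate $v$ and $D$ with error $\delta\le1$, whatever the value of $\sigma$.
\end{corollary}

\emph{Proof.} The Hellinger distance is at most $\frac12\int\sqrt{\mathcal I}$ along the curve, so (a) follows from (\ref{bound}) and (\ref{photons}).

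For (b), vary only $\kappa_\alpha$, taking $\alpha=(2,\dots,2)$ in the case of a rate. Then $\dot v=\dot D=0$, and the van Trees inequality gives $\delta^2\ge c/(1+N/\sigma^2)$ for every duration. Conversely, use the ideal camera with $\tau=1$ and $\lceil\sigma^2\rceil$ photons per frame. By (\ref{cvevar}), $O(\delta^{-2})$ frames suffice.

For (c), apply (\ref{cvevar}) with $\tau=\sigma^2$ and one photon per frame. \hfill$\square$

\section{Discussion}

We have bounded the information about the rates of a periodic network by the information collected about the state of the walker. Velocity and diffusion are exceptional, because their effects accumulate while the particle is left in the dark. A change of kinetics that preserves both has information $O(W)$, however the experiment is arranged. Up to a constant, this is what one obtains by spending the same budget on exact readings of the state.

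The advice to favor many dim frames \cite{Vestergaard} therefore yields no saving beyond a constant factor for hopping patterns in two or more dimensions. With a point-spread function of width 150 nm and a lattice spacing of 8 nm, the factor $\sigma^2$ that separates parts (b) and (c) of Corollary~\ref{cost} is about 350. Structured illumination can reduce $\sigma$. At a given $\sigma$, feedback cannot improve the order of the cost.

Inference from unresolved hops, as proposed in Ref.~\cite{Mishima}, can nevertheless be optimal. For the third-order coefficients, called $B$ and $C$ there, take any period $1\le\tau\le\sigma^2$ and $\lceil\sigma^2/\tau\rceil$ photons per frame. Formula (\ref{cvevar}) gives variance $O(\sigma^2/N)$ throughout this range, even when many hops occur in each frame. For orders four and above, our optimal protocol uses frames on the time and length scales of a single hop. We have not proved that such frames are necessary.

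The lower bounds remain valid if the brightness is limited, but they need not then be attained. Our constants are not optimized, and they depend on the dimension, the transition graph and the range of rates. Probes that exert forces on the walker, and joint quantum measurements of light emitted at different times, lie outside the model.

\begin{thebibliography}{99}
\bibitem{Berglund} A.~J. Berglund, Phys. Rev. E \textbf{82}, 011917 (2010).
\bibitem{Michalet} X.~Michalet and A.~J. Berglund, Phys. Rev. E \textbf{85}, 061916 (2012).
\bibitem{VBF} C.~L. Vestergaard, P.~C. Blainey, and H.~Flyvbjerg, Phys. Rev. E \textbf{89}, 022726 (2014).
\bibitem{Mishima} M.~Mishima, \emph{Inference of hopping rates of anisotropic random walk on a 2D lattice via covariance-based estimators of diffusion parameters}, arXiv:2008.12387.
\bibitem{Balzarotti} F.~Balzarotti et al., Science \textbf{355}, 606 (2017).
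\bibitem{Deguchi} T.~Deguchi et al., Science \textbf{379}, 1010 (2023).
\bibitem{Vestergaard} C.~L. Vestergaard, Phys. Rev. E \textbf{94}, 022401 (2016).
\bibitem{GJ} A.~Gloter and J.~Jacod, ESAIM Probab. Stat. \textbf{5}, 225 (2001).
\bibitem{DH} C.~Duval and M.~Hoffmann, \emph{Statistical inference across time scales}, arXiv:1106.1031.
\bibitem{Duval} C.~Duval, Electron. J. Stat. \textbf{8}, 274 (2014).
\bibitem{Ng} S.~Ng et al., \emph{Spectrum analysis with quantum dynamical systems}, arXiv:1603.02137.
\bibitem{BO} L.~P. Barnes and A.~\"Ozg\"ur, \emph{Fisher information and mutual information constraints}, arXiv:2102.05802.
\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet, \emph{Optimal rates of estimation for multi-reference alignment}, arXiv:1702.08546.
\bibitem{McCullagh} P.~McCullagh, \emph{Tensor Methods in Statistics} (Chapman and Hall, 1987), Chap.~4.
\bibitem{Koza} Z.~Koza, J. Phys. A \textbf{32}, 7637 (1999).
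\bibitem{McKean} H.~P. McKean, Arch. Ration. Mech. Anal. \textbf{21}, 343 (1966).
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators} (Springer, 1966), Chap.~II.
\bibitem{GL} R.~D. Gill and B.~Y. Levit, Bernoulli \textbf{1}, 59 (1995).
\end{thebibliography}

\appendix

\section{\label{app:smooth}Proof of the smoothness estimates}

We prove Lemma~\ref{smooth}, allowing constants to depend on $R$. Since $L(0)$ generates an irreducible finite chain, every row vector $\bar\pi$ satisfies
\begin{equation}\label{gap}
|\bar\pi-(\bar\pi\one)\mu|\le C|\bar\pi L(0)| .
\end{equation}

\emph{Step 1: the $\theta_a$ control the slope.} Fix $z=(x,i)$ and let $\epsilon=\eta_R(z)+\sum_{a\ge1}|\theta_a(z)|$. We claim that $\omega_R(z)\le C\epsilon$, and may assume that $\epsilon$ is small.

For $a\ge1$ we have $|\theta_a|\le\epsilon$ on $B_R(z)$. Thus $\pi(x',j)=\bar\pi_j(1+O(\epsilon))$ there, where $\bar\pi_j=\pi(x,j)$. It follows that $\theta_0(x,j)=\bar\theta_j+O(\epsilon)$, where
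\[
\bar\theta=\frac{\bar\pi K_0(0)-\bar\pi}{\bar\pi K_0(0)+\bar\pi}
\]
and $K_0(0)=\Id+L(0)/\Lambda$. The numerators sum to zero, so $\min\bar\theta\le0\le\max\bar\theta$. The oscillation of $\bar\theta$ is $O(\epsilon)$, and hence $\bar\theta=O(\epsilon)$. Now (\ref{gap}) gives $\bar\pi=(\bar\pi\one)(\mu+O(\epsilon))$, which proves the claim.

\emph{Step 2: curvature controls the fourth power of the slope.} This is a discrete form of McKean's integration by parts. For $a\ge1$, write $\theta=\theta_a$, $\theta_+(z)=\theta(z+e_a)$ and $\Sigma=\langle\pi+\pi K_a,\theta^4\rangle=\langle\pi,\theta^4+\theta_+^4\rangle$. Then
\[
\Sigma=\langle\pi K_a-\pi,\theta^3\rangle=\langle\pi,\theta_+^3-\theta^3\rangle
\le\tfrac32\langle\pi,(\theta_+^2+\theta^2)\eta_R\rangle
\le\tfrac32\sqrt{2\Sigma\,\langle\pi,\eta_R^2\rangle}.
\]
So $\Sigma\le\frac92\langle\pi,\eta_R^2\rangle$, and Step 1 gives
\begin{equation}\label{quartic}
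\langle\pi,\omega_R^4\rangle\le C\langle\pi,\eta_R^2\rangle .
\end{equation}

\emph{Step 3: dissipation controls curvature.} Join each $z$ to every state of $B_R(z)$ by a directed path $z=z_0,z_1,\dots$ of bounded length. For a large number $A$, let $\delta_0=1$ and $\delta_{n+1}=\delta_n^2/A$.

Suppose first that $\pi(z_n)\ge\delta_n\pi(z)$ along all the paths from $z$. Then $\pi(z)\eta_R(z)^2$ is at most $C_A$ times the contribution of their edges to $\Gamma$.

Otherwise, take the first violation on one of the paths. It is an edge from $y=z_n$ to $y'=z_{n+1}$ with $\pi(y)\ge\delta_n\pi(z)$ and $\pi(y')<\delta_{n+1}\pi(z)$. Let $\chi=(\pi K_0)/\pi$, and let $c_0>0$ be a lower bound for $K_0$ on allowed transitions. Then
\[
\chi(y')\ge c_0\,\pi(y)/\pi(y')\ge c_0A/\delta_n=:2\chi_* .
\]
There are two cases.
\begin{itemize}
\item If $\chi(y)\le\chi_*$, then $\theta_0=(\chi-1)/(\chi+1)$ changes across the edge by at least some $c_A>0$. Hence $\pi(z)$ is at most $C_A$ times the contribution of this edge to $\Gamma$.
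\item If $\chi(y)>\chi_*$, then some $y''\in B_1(y)$ has $u(y'')\ge\chi_*u(y)\ge cA\,\pi(z)$. For large $A$ we have $\chi_*\ge2$, so $\omega_R(y'')\ge1/2$. Hence $\pi(z)\le(C/A)\,\pi(y'')\,\omega_R(y'')^4$.
\end{itemize}
The function $\eta_R$ is bounded. Each edge and each state is used by a bounded number of starting states $z$, independently of $A$. Summation therefore gives
\[
\langle\pi,\eta_R^2\rangle\le C_A\Gamma+(C/A)\langle\pi,\omega_R^4\rangle .
\]
For $A$ large enough, this and (\ref{quartic}) prove part (i).

\emph{Step 4: local approximation.} Suppose that $\omega=\omega_{R+1}(z)\le1/2$, and now put $\epsilon=\pi(z)(\omega^2+\eta_{R+1}(z))$. On $B_R(z)$ we have $\theta_a=O(\omega)$ and $\pi K_a+\pi=2u(z)\mu\,(1+O(\omega))$. Hence, on this box,
\[
\pi K_a-\pi=c_a\mu+O(\epsilon),\qquad c_a=2u(z)\theta_a(z),\qquad 0\le a\le d .
\]
The definition of $\nu^b$ gives $\nu^b\nabla_a=\delta_{ab}\mu$ and $\nu^bL=v_b\mu$. Let $\pi'=\pi-\sum_{b\ge1}c_b\nu^b$. Its spatial differences on $B_R(z)$ are $O(\epsilon)$, so $\pi'(x',j)=\bar\pi_j+O(\epsilon)$ there for some vector $\bar\pi$.

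The relation for $a=0$, evaluated in the central cell, gives $\bar\pi L(0)=c'\mu+O(\epsilon)$ for a scalar $c'$. Summing the components shows that $c'=O(\epsilon)$. By (\ref{gap}), $\bar\pi$ is within $O(\epsilon)$ of a multiple of $\mu$. This proves part (ii). \hfill$\square$

\section{\label{app:attain}Proof that the information bound is attained}

We prove Theorem~\ref{main}(b) by interleaving two series of probes. The information of the whole record is at least that of either series.

The first series consists of $\lfloor cW\rfloor$ exact readings of $Z$ at a small fixed spacing $\tau_0$. The derivative of $e^{\tau_0L}$ is $\tau_0\dot L+O(\tau_0^2|h|)$. Each observed transition therefore carries information at least $c'|h|^2$. These contributions add, so
\begin{equation}\label{third}
\mathcal I_k(h)\ge c''W|h|^2 .
\end{equation}

The second series consists of $Y_j=X(j\tau)+\varepsilon_j$ for $0\le j\le n$, where $\tau=\sqrt{T/W}\ge1$, $n=\lfloor c\sqrt{TW}\rfloor$, and the errors are independent isotropic Gaussians of variance $\tau$. For small $c$ and large $W_*$, the two series together satisfy the constraints on time and budget.

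By the spectral gap of $L(0)$,
\[
\E\,e^{\xi\cdot(X(t)-X(0))}=\mu e^{tL(\xi)}\one=e^{t\lambda(\xi)}a_t(\xi,k),
\]
where $a_t$ is analytic and $|a_t-1|\le1/2$ on a complex neighborhood of $\{0\}\times\mathcal K$ that does not depend on $t$. Cauchy's estimates show that the cumulants of order at most four equal $t\,\partial^\alpha\lambda(0)+O(1)$, and that the remainders have bounded derivatives in $k$. By stationarity the mean is exactly $vt$.

Put $\Delta_j=Y_j-Y_{j-1}-v\tau$, with $v$ frozen at the true rates. The mean of $\sum_j\Delta_j$ has derivative $n\tau\dot v$, and its variance is $O(n\tau)$. The mean of $\sum_j\Delta_j\Delta_j^{\mathsf T}$ has derivative $n\bigl(2\tau\dot D+O(|h|)\bigr)$. Its variance is $O(n\tau^2)$, because $\E|\Delta_j|^4=O(\tau^2)$ and nonadjacent terms are coupled only through the internal chain, which mixes exponentially. The Cram\'er--Rao inequality for the components of these two statistics gives
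\[
\mathcal I_k(h)\ge c\,n\tau|\dot v|^2,\qquad
\mathcal I_k(h)\ge c\,n|\dot D|^2-Cn|h|^2/\tau^2 .
\]
Here $n\tau\asymp T$, $n\asymp\sqrt{TW}$ and $n/\tau^2\le W$. The negative term is therefore absorbed by (\ref{third}), and adding the three bounds completes the proof. \hfill$\square$

\end{document}
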